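# Multi-Depot Routing without Communications in Normed Spaces: The Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed multi-depot routing problem of Hwang, Jaillet and Zhou, a metric space is divided among $m$ servers before any request is known, and each server visits the requests in its own region. The total distance is compared with the centralized optimum, in the worst case over request sets. Their main theorem gives an approximation ratio of $O(\log m)$ when the depots form a line.

We determine the optimal deterministic ratio in every dimension, up to logarithmic factors. If depots and requests lie in a $d$-dimensional normed space, some static partition has ratio $O(d^{3/2}\log^{5/2}d)$, regardless of $m$. Conversely, every such space contains depots for which all static partitions have ratio $\Omega(d^{3/2}/\log^{7/2}d)$. If the distances between the depots are Euclidean, the exponent $3/2$ is attained even when the requests lie in an arbitrary metric space. For $m$ Euclidean depots of unrestricted dimension, the optimal worst-case ratio is $\log^{3/2}m$ up to powers of $\log\log m$. The upper bounds are existence results, with no claim on running time.

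## 1 Introduction

A fleet can operate without communications if each server has a fixed territory. The price is that several servers may travel to a group of nearby requests that one server could have handled. Hwang, Jaillet and Zhou [10] proposed to measure this price by the worst-case ratio between the cost of a static partition and the centralized optimum.

They proved that the Voronoi partition has ratio $m$. Their main theorem reduces this to $O(\log m)$ for depots that form a line in an arbitrary metric space. They asked what happens in higher dimensions, and whether a constant ratio is always possible.

Known tools give a partial answer. The reduction in Section 3.1, combined with existing sparse partitions, gives ratio $O(\log^2m)$ in general and roughly $d^2$ in dimension $d$. The natural obstruction is Lebesgue's covering theorem, which forces $d+1$ regions to meet at a point and so accounts only for a factor of order $d$. We show that the true exponent is $3/2$, whatever the norm.

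### 1.1 Our Contributions

We prove three results.

First, in Section 3.2, we treat depots and requests in any $d$-dimensional normed space. We obtain ratio $O(d^{3/2}\log^{5/2}d)$ for every depot configuration (Theorem 3.1).

Second, in Section 3.3, we assume only that the depots are isometric to a subset of Euclidean $\mathbb R^d$. The ambient metric space is arbitrary, as in the line theorem of [10]. We obtain ratio $O(n^{3/2}\log^2n)$, where $n=2+\min\{d,\log m\}$ (Theorem 3.2). The case $d=1$ replaces their $O(\log m)$ by a constant.

Third, in Section 3.4, we prove a lower bound of $\Omega(d^{3/2}/\log^{7/2}d)$ for suitable depots in every $d$-dimensional normed space (Theorem 3.3). For Euclidean depots, the optimal worst-case ratio is therefore $(\log m)^{3/2+o(1)}$ (Corollary 3.1). In particular, even the logarithmic guarantee of [10] cannot be extended to all depot configurations.

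We do not determine the ratio for arbitrary depot metrics. There the exponent of $\log m$ lies between $3/2$ and $2$.

### 1.2 Related Work

The relevant work falls into three groups.

**Multi-depot routing.** The closest work is [10], and we know of no later published improvement of its bounds. When all requests are known to a planner, the difficulty is computational. See [17] for a recent approximation algorithm in that setting.

**Metric partitions.** A $(\sigma,\tau)$-sparse partition has parts of diameter at most $\sigma r$, and every ball of radius $r$ meets at most $\tau$ parts. Jia et al. [11] introduced these partitions for the universal TSP and obtained $\sigma,\tau=O(\log m)$ on $m$ points. Filtser [9] obtained $\sigma=O(d)$ and $\tau=\tilde O(d)$ in doubling dimension $d$. He also proved $\tau\ge(1+\frac1{2\sigma})^d$ for Euclidean $\mathbb R^d$. With Lebesgue's theorem this gives $\sigma\tau=\Omega(d^2/\log d)$, so better sparse partitions of $\mathbb R^d$ cannot yield our exponent through this product.

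We instead count the parts met by a short path. Such counts were studied for shortest paths in [13, 9], whereas we need all short paths at once. Our construction uses random balls as in [4], and intersects the unit ball with a Euclidean ball as in [16]. Choosing the scale by the distance to the terminals is familiar from [3, 9].

**Geometric tools.** Lemma 3.3 is a local form of Minty's extension theorem for Hölder maps [15]. The lower bound estimates the Jacobian of a barycenter map, an idea we take from Besson, Courtois and Gallot [2]. The projection estimate in its proof is standard in constrained least squares [5].

## 2 Problem Formulation

### 2.1 The Distributed Offline Problem

Let $(\mathbb M,\rho)$ be a metric space and $X\subseteq\mathbb M$ a set of $m$ depots. For $c\in X$ and a finite set $S$, let $TSP_c(S)$ be the length of a shortest closed tour from $c$ through $S$. For a finite request set $I$, let $OPT(I)$ be the minimum of $\sum_cTSP_c(S_c)$ over all partitions $(S_c)_{c\in X}$ of $I$.

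**Definition 2.1.** A *static partition* is a map $\varphi:\mathbb M\to X$. Its cost is
$$DIS(I)=\sum_{c\in X}TSP_c\big(I\cap\varphi^{-1}(c)\big).$$
It has ratio at most $\alpha$ if $DIS(I)\le\alpha\,OPT(I)$ for all $I$.

No regularity of the regions is assumed. By [10, Theorem 2.1], a partition of ratio $\alpha$ gives an $(\alpha+2)$-competitive algorithm for the online problem of that paper. Our upper bounds thus apply to it too.

### 2.2 Norms and Gaussian Vectors

We write $|\cdot|$ for the Euclidean norm and $G,G_1,G_2,\dots$ for independent standard Gaussian vectors. For a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$ and dual norm $\|\cdot\|_*$, put
$$w=\mathbb E\|G\|,\qquad w^*=\mathbb E\|G\|_*.$$
The identity $\mathbb E|\langle G,x\rangle|=\sqrt{2/\pi}\,|x|$ and duality give
$$|x|\le2w^*\|x\|,\qquad\|x\|\le2w|x|.\tag{1}$$

We use three standard results, all found in [1].

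* **Concentration.** If $\Phi$ is $b$-Lipschitz, then $\mathbb Ee^{\lambda\Phi(G)}\le\exp(\lambda\mathbb E\Phi(G)+\lambda^2b^2/2)$. With (1), this gives
$$\Pr[\|G\|>(1+t)w]\le e^{-t^2/8}\qquad(t\ge0).\tag{2}$$
* **Sudakov's inequality.** If $\mathbb E\sup_{v\in V}\langle G,v\rangle\le W$, then $V$ contains a Euclidean $\varepsilon$-net of size at most $\exp(CW^2/\varepsilon^2)$, where $C$ is an absolute constant.
* **The $MM^*$ estimate** (Figiel–Tomczak-Jaegermann and Pisier). Every normed space of dimension $d\ge2$ has linear coordinates in which
$$ww^*\le\kappa d,\qquad1\le\kappa=O(\log d).\tag{3}$$

We always use such coordinates. For Euclidean space we take $\kappa=1$. Rescaling the norm or the coordinates does not change $ww^*$. All implicit constants below are absolute.

## 3 Static Partition Schemes and Their Limits

### 3.1 General Depot Configuration

We first reduce the problem to a single scale. Let $x(p)$ be a depot nearest to $p$, let $h(p)=\rho(p,x(p))$, and let $\mathbb M_r=\{p:h(p)\le r\}$.

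**Definition 3.1.** An *$r$-chain* is a finite sequence $p_1,p_2,\dots$ in $\mathbb M_r$ with $\sum_i\rho(p_i,p_{i+1})\le r$. A *$(\sigma,\tau)$-rule at scale $r$* is a map $\varphi_r:\mathbb M_r\to X$ that takes at most $\tau$ values on each $r$-chain and satisfies $\rho(p,\varphi_r(p))\le\sigma r$ for all $p$.

**The Layer Partition.** Assign each depot to itself. If $2^{j-1}<h(p)\le2^j$ with $j\in\mathbb Z$, assign $p$ to $\varphi_{2^j}(p)$.

**Lemma 3.1.** *If $(\sigma,\tau)$-rules exist at all scales, the Layer partition has ratio at most $12\tau(2\sigma+1)$.*

The proof is in Appendix A.1.

**Remark 3.1.** Along an $r$-chain, the depots $x(p)$ are within $3r$ of each other. Take the sparse partition of $X$ from [11] for balls of radius $3r$, and send $p$ to a fixed representative of the part containing $x(p)$. This gives $\sigma,\tau=O(\log m)$, and hence ratio $O(\log^2m)$ in every metric space.

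### 3.2 Depots and Requests in a Normed Space

**Theorem 3.1.** *For every finite set of depots in a normed space $\mathbb M$ of dimension $d\ge2$, some static partition has ratio*
$$O(\kappa\,d^{3/2}\log^{3/2}d)=O(d^{3/2}\log^{5/2}d).$$

Both upper bounds rest on the following lemma, proved in Appendix A.2.

**Lemma 3.2.** *There is an absolute constant $d_0$, and for each $d\ge d_0$ an integer $k=O(d\log d)$ with $k\le d^{4/3}$, such that the following holds. Let $\|\cdot\|$ be a norm on $\mathbb R^d$. Let $\mathcal K$ be a nonempty family of sequences $v=(v_1,\dots,v_k)$ in $\mathbb R^d$ with $v_1=0$. Suppose that*

*(a) $\sum_i|v_{i+1}-v_i|\le d^{2/3}$ for every $v\in\mathcal K$;*

*(b) for all $j\le k$ and all indices $i_1\le\dots\le i_j$,*
$$\mathbb E\sup_{v\in\mathcal K}\sum_{a=1}^j\langle G_a,v_{i_a}\rangle\le\sqrt{dj}.$$

*Then there is a map $\psi:\mathbb R^d\to\mathbb R^d$ with*
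$$|\psi(x)-x|\le\sqrt d,\qquad\|\psi(x)-x\|\le16w\sqrt{\ln d}\qquad\text{for all }x,$$
*such that for no $z\in\mathbb R^d$ and $v\in\mathcal K$ are $\psi(z+v_1),\dots,\psi(z+v_k)$ all distinct.*

*Proof of Theorem 3.1.* By embedding the space in a larger one, assume $d\ge d_0$. Fix a scale $r$. Rescale so that $r=1$ and $w^*=\sqrt d/2$. Then $w\le2\kappa\sqrt d$.

Let $\mathcal K$ consist of the sequences with $v_1=0$ and $\sum_i\|v_{i+1}-v_i\|\le1$. Condition (a) follows from (1). For (b), put $i_0=1$ and sum by parts:
$$\sum_a\langle G_a,v_{i_a}\rangle=\sum_a\Big\langle\sum_{b\ge a}G_b,\;v_{i_a}-v_{i_{a-1}}\Big\rangle\le\max_a\Big\|\sum_{b\ge a}G_b\Big\|_*.$$
By Lévy's maximal inequality [14], the expectation of the right side is at most $2\mathbb E\|G_1+\dots+G_j\|_*=\sqrt{dj}$.

Let $\varphi_1(p)$ be the depot nearest to $\psi(p)$, with ties broken by a fixed order. Subsequences of chains are chains, so $\varphi_1$ takes fewer than $k$ values on every $1$-chain. For $p\in\mathbb M_1$,
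$$\|p-\varphi_1(p)\|\le2\|p-\psi(p)\|+1=O(\kappa\sqrt{d\log d}).$$
Lemma 3.1 completes the proof. ∎

### 3.3 Euclidean Depots in an Arbitrary Metric Space

**Theorem 3.2.** *Let $\mathbb M$ be any metric space. Suppose that $X$ is isometric to a subset of Euclidean $\mathbb R^d$, and let $n=2+\min\{d,\log m\}$. Then some static partition has ratio $O(n^{3/2}\log^2n)$.*

Requests now have no coordinates. The next lemma, proved in Appendix A.3, supplies them.

**Lemma 3.3.** *Let $f:X\to(\mathbb R^d,|\cdot|)$ be $1$-Lipschitz. There is a map $s:\mathbb M_1\to\mathbb R^d$ such that $|s(p)-f(x(p))|\le2$ for all $p$, and*
$$|s(p)-s(p')|^2\le42\,\rho(p,p')\qquad\text{whenever }\rho(p,p')\le1.$$

*Proof of Theorem 3.2.* Fix a scale and normalize it to $1$. The Johnson–Lindenstrauss lemma [12] embeds $m$ Euclidean points in dimension $O(\log m)$ with distortion $2$. We may thus assume that $d_0\le d=O(n)$ and that some $f:X\to\mathbb R^d$ satisfies
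$$\rho(c,c')/2\le|f(c)-f(c')|\le\rho(c,c').$$

Put $q=\lceil\log_2(k+1)\rceil$. Let $\mathcal K$ consist of the sequences with $v_1=0$ such that
$$\sum_a|v_{i_{a+1}}-v_{i_a}|^2\le q^{-2}\quad\text{for all }i_1\le i_2\le\cdots.\tag{4}$$
Their length is at most $\sqrt k\le d^{2/3}$, which gives (a).

For (b), write $u_0=0$ and $u_a=v_{i_a}$, and put $a(l)=2^l\lfloor a/2^l\rfloor$. Then
$$u_a=\sum_{l=0}^{q-1}\big(u_{a(l)}-u_{a(l+1)}\big).$$
Fix $l$. The $l$-th term vanishes unless $a$ lies in a block $[(2t+1)2^l,(2t+2)2^l)$. On that block it equals $u_{(2t+1)2^l}-u_{2t\cdot2^l}$. These are increments over non-overlapping intervals. By (4) and Cauchy–Schwarz, level $l$ contributes at most
$$\frac1q\Big(\sum_{\text{blocks}}\Big|\sum_{a\in\text{block},\,a\le j}G_a\Big|^2\Big)^{1/2}$$
to $\sum_a\langle G_a,u_a\rangle$. This bound does not depend on $v$, and its expectation is at most $\sqrt{dj}/q$. Summing over $l$ gives (b).

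Take $\psi$ from Lemma 3.2 and $s$ from Lemma 3.3, and put $\beta=1/(7q)$. Let $\varphi_1(p)$ be the depot $c$ minimizing $|\beta f(c)-\psi(\beta s(p))|$, with ties broken by a fixed order. For a $1$-chain $p_1,\dots,p_k$, the sequence $\beta(s(p_i)-s(p_1))$ satisfies (4). So $\varphi_1$ takes fewer than $k$ values on every $1$-chain. Moreover,
$$\rho(p,\varphi_1(p))\le1+2|f(x(p))-f(\varphi_1(p))|\le1+4(\sqrt d/\beta+2)=O(\sqrt d\log d).$$
Lemma 3.1 completes the proof. ∎

### 3.4 A Lower Bound in Every Normed Space

**Theorem 3.3.** *Let $d$ exceed a sufficiently large absolute constant, and let $m\ge d^{4d}$. Every $d$-dimensional normed space contains $m$ depots for which every static partition has ratio*
$$\Omega\Big(\frac{d^{3/2}}{\kappa\log^{5/2}d}\Big),\qquad\text{and hence}\qquad\Omega\Big(\frac{d^{3/2}}{\log^{7/2}d}\Big).$$

Take Euclidean space of dimension $\lfloor\ln m/(4\ln\ln m)\rfloor$. Together with Theorem 3.2, this gives the following.

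**Corollary 3.1.** *Over all configurations of $m$ depots with Euclidean mutual distances, in arbitrary ambient metric spaces, the worst-case ratio of the best static partition is*
$$\Omega\Big(\frac{\log^{3/2}m}{(\log\log m)^4}\Big)\qquad\text{and}\qquad O\big(\log^{3/2}m\,(\log\log m)^2\big).$$

To prove Theorem 3.3, we turn a partition of small ratio into a map of a large ball that moves points little but has small Jacobian almost everywhere. No such map exists. Where few regions meet, our map has low rank. Where many meet, nearby meeting points must share depots, and this lets us make the map contract volume.

**The Depots.** Let $\Omega=d^3B$. Take a maximal subset of $\Omega$ with pairwise distances at least $1$. It has at most $(2d^3+1)^d\le d^{4d}$ points. Add distant points, keeping the separation, to obtain $m$ depots. Every point of $\Omega$ is within distance $1$ of a depot. Put
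$$K=\Big\lfloor\frac d{40\ln d}\Big\rfloor,\quad J=\lceil2\log_2d\rceil,\quad\ell=\Big\lfloor\frac KJ\Big\rfloor,\quad\xi=d^{-2},\quad\alpha=\frac{\ell\sqrt d}{2^{17}\kappa\sqrt{\ln d}}.$$
Then $\alpha\le d^{3/2}$, and $\alpha$ has the order claimed in the theorem. Suppose that a static partition $\varphi$ has ratio at most $\alpha$. Instances with one request show that $\|p-\varphi(p)\|\le\alpha$ on $\Omega$.

**Crowded Points.** Distances to sets are measured in $\|\cdot\|$. Define
$$U_c=\Omega\cap\varphi^{-1}(c),\qquad N(x)=\{c:\operatorname{dist}(x,U_c)<2\xi\},\qquad Z=\{z\in\Omega:|N(z)|>K\}.$$
For $z\in Z$, all depots in $N(z)$ are within $\alpha+1$ of $z$, and at most one is closer than $1/2$. The others fall into at most $J$ dyadic distance classes. So we can choose a power of two $\Delta\in[1/2,\alpha+1]$ and a list $L(z)\subseteq N(z)$ of exactly $\ell$ depots whose distances from $z$ lie in $[\Delta,2\Delta)$.

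This choice splits $Z$ into at most $J$ nonempty sets $Z_\Delta$. Put $r_\Delta=\ell\Delta/(8\alpha)$. For large $d$,
$$1/d\le r_\Delta\le d^{-1/3}\Delta.\tag{5}$$
Choose a finite $(r_\Delta/4)$-net $Y_\Delta\subseteq Z_\Delta$ of $Z_\Delta$, and let
$$V_\Delta=\{x\in\Omega:\operatorname{dist}(x,Y_\Delta)\le r_\Delta/2\}.$$

Under the assumption on $\varphi$, we prove three lemmas in Appendices A.4–A.6. The *trace norm* of a matrix is the sum of its singular values.

**Lemma 3.4.** *For each $x\in\Omega$ and each $\Delta$, some set of at most $8\alpha$ depots meets every list $L(z)$ with $z\in Z_\Delta$ and $\|z-x\|\le r_\Delta$.*

**Lemma 3.5.** *For each $\Delta$ there is a $C^1$ map $g_\Delta$ from a neighborhood of $V_\Delta$ to $\mathbb R^d$ with the following properties. For $x\in V_\Delta$, we have $\|g_\Delta(x)-x\|\le6\Delta$, and $Dg_\Delta(x)$ has trace norm at most $d/4$.*

**Lemma 3.6.** *There is a Lipschitz map $g:\Omega\to\mathbb R^d$ with $\|g(x)-x\|\le d^2/2$ everywhere and $|\det Dg|\le e^{-d/2}$ almost everywhere.*

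*Proof of Theorem 3.3.* Let $y\in(d^3-d^2/2)B$. The map $x\mapsto y+x-g(x)$ sends $\Omega$ to itself, so Brouwer's theorem gives a point $x$ with $g(x)=y$. By the area formula [7],
$$\tfrac12\operatorname{vol}\Omega\le\Big(1-\frac1{2d}\Big)^d\operatorname{vol}\Omega\le\operatorname{vol}g(\Omega)\le\int_\Omega|\det Dg|\le e^{-d/2}\operatorname{vol}\Omega.$$
This is a contradiction. ∎

## 4 Open Problems

**Open Problem 1.** Does every configuration of $m$ depots in every metric space admit ratio at most $(\log m)^{3/2+o(1)}$?

Corollary 3.1 shows that this would be optimal. Remark 3.1 gives only $O(\log^2m)$.

**Open Problem 2.** Suppose that the depots embed isometrically in a $d$-dimensional normed space and the ambient space is arbitrary. Is ratio $d^{3/2+o(1)}$ always possible?

Our proof for Euclidean depots uses the strong convexity of the squared norm.

**Open Problem 3.** Can the ratio of Theorem 3.1 be attained by a partition that is evaluated in time polynomial in $d$ and $m$, given an oracle for the norm?

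## A Appendix

### A.1 Proof of Lemma 3.1

The cost $DIS$ is subadditive, so it suffices to consider the requests on one tour of an optimal solution. Let this tour have length $T$, and let the *time* of a stop be the distance travelled before it. Interpolate $h$ linearly between stops. This gives a $1$-Lipschitz function $H$ on $[0,T]$ with $H(T)=0$.

Requests at depots cost nothing. For each $j$, group the requests with $2^{j-1}<h\le2^j$ greedily. If the earliest ungrouped one has time $t$, its group consists of those with times in $[t,t+2^j]$.

Each group is a $2^j$-chain, so it uses at most $\tau$ servers. Each of them can reach its first request, visit its other requests in order, and return, at total cost at most $(2\sigma+1)2^j$.

Associate the interval $[t,t+2^{j-2}]$ with the group. It lies in $[0,T]$ because $T-t\ge H(t)>2^{j-1}$. Intervals with the same $j$ are disjoint. On such an interval $2^{j-2}<H\le5\cdot2^{j-2}$, so each time belongs to at most three intervals in all. Hence the sum of $2^j$ over all groups is at most $12T$. ∎

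### A.2 Proof of Lemma 3.2

Throughout, $d$ is sufficiently large. Put
$$R=8w\sqrt{\ln d},\qquad\eta=(768\ln d)^{-1/2},\qquad\mathcal E(g)=(|g|^2-d)/2.$$
Let $\omega$ be the volume of a Euclidean ball of radius $\sqrt d$, and let $\gamma$ be the standard Gaussian measure. Stirling's formula gives $\omega\sim(2\pi e)^{d/2}/\sqrt{\pi d}$. Therefore
$$dg/\omega\le d\cdot e^{\mathcal E(g)}\,\gamma(dg),\tag{6}$$
where $dg$ is Lebesgue measure.

**The map.** Take a Poisson process on $(\mathbb R^d/d^2\mathbb Z^d)\times[0,d^2]$ whose intensity $\mu$ is Lebesgue measure divided by $\omega$. Lift it periodically to $\mathbb R^d\times[0,d^2]$. We call a point $(c,t)$ a *center* $c$ born at time $t$.

A center $c$ *covers* $x$ if $|c-x|\le\sqrt d$ and $\|c-x\|\le2R$. Let $\psi(x)$ be the earliest center covering $x$. Each event estimated below concerns a region of Euclidean diameter less than $d^2$. On such a region the lifted process is Poisson.

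**Inner and outer balls.** Define
$$\mathrm{In}(y)=\{c:|c-y|^2\le d-4,\ \|c-y\|\le R\},\qquad\mathrm{Out}(y)=\{c:|c-y|^2\le d+4\}.$$
For every set $Y$ of at most $d$ points, we claim that
$$\operatorname{vol}\mathrm{In}(y)\ge\frac\omega{16},\qquad\operatorname{vol}\mathrm{Out}(y)\le8\omega,\qquad\operatorname{vol}\bigcup_{y\in Y}\mathrm{Out}(y)\le120\operatorname{vol}\bigcup_{y\in Y}\mathrm{In}(y).\tag{7}$$

First ignore the constraint $\|c-y\|\le R$. The two balls have volumes $(1\mp4/d)^{d/2}\omega$, which lie between $\omega/8$ and $8\omega$. To compare the unions, shrink each Euclidean Voronoi cell of $Y$ toward its site (cf. [8]). The cells are convex, so the ratio of the two volumes is at most $(\frac{d+4}{d-4})^{d/2}\le60$. By (2) and (6), the ignored constraint removes volume at most $d^{-5}\omega$ from each inner ball. This is at most half of the inner union in total, which proves (7).

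Every $x$ is within Euclidean distance $d^{-1/2}$ of a point $y$ of the grid $d^{-1}\mathbb Z^d$. Any center in $\mathrm{In}(y)$ covers $x$, by (1) and the inequality $\sqrt{d-4}+d^{-1/2}\le\sqrt d$. There are $d^{3d}$ grid points per period. So $\psi$ is defined everywhere, except with probability at most $d^{3d}e^{-d^2/16}$.

**Templates.** View $\mathcal K$ as a subset of $\mathbb R^{dk}$. By (b) and Sudakov's inequality, it contains an $\eta\sqrt k$-net of size at most $\exp(Cd/\eta^2)$. A *template* is a pair $(\tilde z,\tilde v)$ of a grid point and a net point. Up to periodicity there are at most $\exp(C_1d\ln d)$ templates, where $C_1$ does not depend on $k$. We now fix
$$j=\lceil(C_1+1)d\ln d\rceil,\qquad k=2000j.$$

Fix a template. Split $1,\dots,k$ into consecutive blocks, starting a new block whenever $\tilde v_i$ is at Euclidean distance more than $\eta$ from the first point of the current block. By (a), there are $T\le1+d^{2/3}/\eta\le d^{3/4}$ blocks. If block $b$ starts at index $i'$, put $y^{(b)}=\tilde z+\tilde v_{i'}$. Write $y_i=y^{(b)}$ for every $i$ in that block.

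A *candidate* for the template is a sequence $x_i=z+v_i$ with $v\in\mathcal K$ and $|z-\tilde z|\le d^{-1/2}$. An index $i$ is *good* for it if $|x_i-y_i|\le4\eta$.

Every translate of a member of $\mathcal K$ is a candidate with at least $3k/4$ good indices for some template. Indeed, for the nearest net point, at most $k/4$ indices have $|v_i-\tilde v_i|>2\eta$.

**Few centers are displaced.** For $\epsilon\in\{+1,-1\}$, say that a candidate *$\epsilon$-displaces* a center $c$ if some good index $i$ satisfies
$$\epsilon\langle c-y_i,\,x_i-y_i\rangle\ge\max\{1,\mathcal E(c-y_i)\}.\tag{8}$$
Since $4\eta\le1$, this forces $|c-y_i|\le\sqrt d+2$. For a good index $i$, we have $\|x_i-y_i\|\le R$ by (1). Expanding $|c-x_i|^2$ then gives two implications:

* If $c$ covers $x_i$ and $c\notin\mathrm{Out}(y_i)$, then $c$ is $(+1)$-displaced.
* If $c\in\mathrm{In}(y_i)$ and $c$ does not cover $x_i$, then $c$ is $(-1)$-displaced.

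*Claim 1. For a fixed template and sign, the probability that some candidate $\epsilon$-displaces $j$ distinct centers is at most $e^{-j}$.*

Fix indices $i_1\le\dots\le i_j$ and define
$$\Phi(g_1,\dots,g_j)=\sup_x\sum_a\epsilon\langle g_a,\,x_{i_a}-y_{i_a}\rangle.$$
The supremum is over the candidates for which all these indices are good. If there are none, we discard this choice of indices. The function $\Phi$ is $4\eta\sqrt j$-Lipschitz. For Gaussian arguments, the fixed vectors $\tilde z-y_{i_a}$ contribute mean zero, so (b) gives
$$\mathbb E\Phi\le d^{-1/2}\,\mathbb E\Big|\sum_aG_a\Big|+\sqrt{dj}\le\sqrt j+\sqrt{dj}\le j/2.$$

Suppose that centers $c_1,\dots,c_j$ satisfy (8) at these indices for one candidate. At the point $g_a=c_a-y_{i_a}$, we then have both $\Phi\ge j$ and $\Phi\ge\sum_a\mathcal E(g_a)$. By the multivariate Mecke formula [6] and (6), the expected number of such tuples of distinct centers is at most
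$$d^{3j}\,\mathbb E\big[e^\Phi\mathbf 1_{\Phi\ge j}\big].$$
For $\lambda=24\ln d$, concentration gives
$$\mathbb E\big[e^\Phi\mathbf 1_{\Phi\ge j}\big]\le e^{-(\lambda-1)j}\,\mathbb Ee^{\lambda\Phi}\le\exp\big(j(1-\lambda/2+8\lambda^2\eta^2)\big)=(e/d^6)^j.$$
There are at most $k^j\le d^{2j}$ choices of indices. The total is at most $(e/d)^j\le e^{-j}$, which proves Claim 1.

**Inner and outer counts.** For $u\in\{0,1,\dots,d^2\}^T$, define subsets of $\mathbb R^d\times[0,d^2]$ by
$$\mathcal I_u=\bigcup_b\mathrm{In}(y^{(b)})\times[0,u_b),\qquad\mathcal O_u=\bigcup_b\mathrm{Out}(y^{(b)})\times[0,\min\{u_b+1,d^2\}].$$

*Claim 2. For a fixed template and $u$, with probability at least $1-e^{-j}$, either $\mathcal I_u$ contains at least $j$ centers or $\mathcal O_u$ contains fewer than $1000j$.*

Apply (7) to the slice of $\mathcal O_u$ at time $t+1$ and the slice of $\mathcal I_u$ at time $t$. Integrating gives $\mu(\mathcal O_u)\le8T+120\mu(\mathcal I_u)$.

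If $\mu(\mathcal I_u)\ge4j$, the first alternative fails with probability at most $e^{j-4j(1-1/e)}\le e^{-j}$. Otherwise $\mu(\mathcal O_u)\le500j$, and the second fails with probability at most $e^{500j(e-1)-1000j}\le e^{-j}$. This proves Claim 2.

**Conclusion.** There are $(d^2+1)^T\le e^d$ vectors $u$. The total failure probability is therefore at most
$$d^{3d}e^{-d^2/16}+e^{C_1d\ln d}(2+e^d)e^{-j}<1.$$
Fix an outcome with no failure. The two distance bounds on $\psi$ hold by construction.

Suppose that the points $x_i=z+v_i$ have $k$ distinct images under $\psi$. Choose a template for which $x$ is a candidate with at least $1500j$ good indices. Let $u_b$ be the integer part of the latest birth time of $\psi(x_i)$ over good $i$ in block $b$. Put $u_b=0$ if the block has no good index.

Each center in $\mathcal I_u$ lies in $\mathrm{In}(y_i)$ and is born before $\psi(x_i)$, for some good $i$. It does not cover $x_i$, so it is $(-1)$-displaced. By Claim 1, $\mathcal I_u$ contains fewer than $j$ centers. By Claim 2, $\mathcal O_u$ contains fewer than $1000j$.

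For good $i$, the center $\psi(x_i)$ either belongs to $\mathcal O_u$ or is $(+1)$-displaced. So fewer than $1001j$ distinct centers occur at good indices. This is a contradiction. ∎

### A.3 Proof of Lemma 3.3

For $p\in\mathbb M_1$, define
$$F_p(z)=\max_{c\in X}\big(|z-f(c)|^2-2\rho(p,c)^2\big).$$
The function $F_p(z)-|z|^2$ is convex. So $F_p$ has a unique minimizer $s(p)$, and
$$F_p(z)\ge F_p(s(p))+|z-s(p)|^2.\tag{9}$$
We have $F_p(z)\ge|z-f(x(p))|^2-2$ for all $z$, while
$$F_p(f(x(p)))\le\max_{t\ge0}\big((t+1)^2-2t^2\big)=2.$$
Hence $|s(p)-f(x(p))|\le2$.

Let $\varepsilon=\rho(p,p')\le1$. Let $c$ attain the maximum in $F_p(s(p'))$, and put $t=\rho(p,c)$. Then $|s(p')-f(c)|\le2+\rho(x(p'),c)\le t+4$. Since $F_p\ge-2$, we get $(t+4)^2-2t^2\ge-2$, and so $t\le10$. Using the same $c$ in $F_{p'}$, and then (9),
$$F_{p'}(s(p'))\ge F_p(s(p'))-42\varepsilon\ge F_p(s(p))+|s(p)-s(p')|^2-42\varepsilon.$$
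Adding the inequality with $p$ and $p'$ exchanged proves the lemma. ∎

### A.4 Proof of Lemma 3.4

Among the points of $Z_\Delta$ within $r_\Delta$ of $x$, choose a maximal collection $z_1,\dots,z_q$ with pairwise disjoint lists. The union of these lists has $q\ell$ depots and meets every list in question.

For each $i$ and each $c\in L(z_i)$, place a request in $U_c$ within $2\xi$ of $z_i$. These requests use $q\ell$ different servers, so
$$DIS(I)\ge2q\ell(\Delta-2\xi)\ge q\ell\Delta.$$
Now join $x$ to its nearest depot and to every $z_i$, and join each $z_i$ to its requests. Doubling this tree gives $OPT(I)\le2(1+qr_\Delta+2q\ell\xi)$.

We have $2\alpha r_\Delta=\ell\Delta/4$ and $4\alpha\xi\le1/8\le\Delta/4$. Therefore
$$q\ell\Delta\le\alpha\,OPT(I)\le2\alpha+q\ell\Delta/2.$$
It follows that $q\ell\le4\alpha/\Delta\le8\alpha$. ∎

### A.5 Proof of Lemma 3.5

Write $r=r_\Delta$ and put $a=r/(8w)$ and $\theta=d^{-6}$.

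**Weights on the depots.** For $y\in\mathbb R^d$, let $z(y)$ be the nearest point of $Y_\Delta$, with ties broken by a fixed order. Define the smooth functions
$$P_c(x)=\Pr\big[c\in L(z(x+aG))\big].$$
They sum to $\ell$. Fix $x\in V_\Delta$. The triangle inequality gives
$$\|z(x+aG)-x\|\le r/2+2a\|G\|.\tag{10}$$
By Markov's inequality, the right side is at most $r$ with probability at least $1/2$. Lemma 3.4 thus gives
$$\max_cP_c(x)\ge1/(16\alpha)\ge d^{-2}.\tag{11}$$

Suppose that $\|x-c\|>3\Delta$ and $c\in L(z(x+aG))$. Then (10) and (5) force $\|G\|>\Delta/(4a)\ge2d^{1/3}w$. By (2), this has probability less than $\theta$. Hence
$$P_c(x)>\theta\quad\Longrightarrow\quad\|x-c\|\le3\Delta.\tag{12}$$

Let $A$ be the event defining $P_c(x)$, and let $|u|=1$. The derivative of $P_c$ in direction $u$ is $\mathbb E[\langle G,u\rangle\mathbf 1_A]/a$. If $P_c(x)>0$, Jensen's inequality gives $\exp(t\,\mathbb E[\langle G,u\rangle\mid A])\le e^{t^2/2}/P_c(x)$ for all $t>0$. Optimizing over $t$,
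$$|\nabla P_c|\le P_c\sqrt{2\ln(1/P_c)}\,/a.$$

Put $Q_c=(P_c-\theta)_+^2$, $S=\sum_cQ_c$ and $\pi_c=Q_c/S$. By (11), $S\ge d^{-5}\ge\theta\ell$ on $V_\Delta$. So the $\pi_c$ are $C^1$ near $V_\Delta$. On $V_\Delta$ we have
$$\sum_c(P_c-\theta)_+P_c\le S+\theta\ell\le2S.$$
Thus $\sum_c|\nabla Q_c|\le4S\sqrt{12\ln d}/a$, and
$$\sum_c|\nabla\pi_c|\le\frac2S\sum_c|\nabla Q_c|\le\frac{28\sqrt{\ln d}}a.\tag{13}$$
By (12), both $\pi_c(x)$ and $\nabla\pi_c(x)$ vanish unless $x-c\in3\Delta B$.

**A smoothed projection.** Let $\Pi$ be the Euclidean nearest-point projection onto $3\Delta B$. Put
$$t=24\Delta w^*/d,\qquad\Theta(y)=\mathbb E\,\Pi(y+tG).$$
The map $\Pi$ is the gradient of the convex function $y\mapsto\max_{v\in3\Delta B}(\langle y,v\rangle-|v|^2/2)$. So $D\Theta$ is symmetric and positive semidefinite. By Gaussian integration by parts, its trace norm is
$$\operatorname{tr}D\Theta(y)=\frac1t\,\mathbb E\langle G,\Pi(y+tG)\rangle\le\frac{3\Delta w^*}t=\frac d8.\tag{14}$$
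For $y\in3\Delta B$, put $u=\Pi(y+tG)-y$. The projection inequality gives $|u|^2\le t\langle G,u\rangle$. Hence $\mathbb E|u|^2\le3t\Delta w^*$, and
$$|\Theta(y)-y|\le9\Delta w^*/\sqrt d.\tag{15}$$

**The map.** Define
$$g_\Delta(x)=\sum_c\pi_c(x)\big(c+\Theta(x-c)\big).$$
Since $\Theta$ takes values in $3\Delta B$, we have $\|g_\Delta(x)-x\|\le6\Delta$ on $V_\Delta$. Since $\sum_c\nabla\pi_c=0$,
$$Dg_\Delta(x)=\sum_c\pi_c(x)\,D\Theta(x-c)+\sum_c\big(\Theta(x-c)-(x-c)\big)\nabla\pi_c(x)^{\mathsf T}.$$
By (13)–(15) and (3), its trace norm is at most
$$\frac d8+\frac{9\Delta w^*}{\sqrt d}\cdot\frac{224\,w\sqrt{\ln d}}r\le\frac d8+2016\,\frac\Delta r\,\kappa\sqrt{d\ln d}\le\frac d4.$$
The last step uses $\Delta/r=\sqrt d/(2^{14}\kappa\sqrt{\ln d})$. ∎

### A.6 Proof of Lemma 3.6

**Away from crowded points.** On $\Omega$, define
$$b_c(x)=\big(1-\operatorname{dist}(x,U_c)/\xi\big)_+,\qquad g_0(x)=\frac{\sum_cb_c(x)\,c}{\sum_cb_c(x)},$$
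with $b_c=0$ if $U_c$ is empty. The denominator is at least $1$. So $g_0$ is Lipschitz, and $\|g_0(x)-x\|\le\alpha+1$.

If $x\notin Z$, then only the at most $K$ depots of $N(x)$ have nonzero weight within distance $\xi$ of $x$. Wherever $Dg_0(x)$ exists outside $Z$, its rank is therefore at most $K$. Its operator norm with respect to $\|\cdot\|$ is at most $(2K/\xi)(\alpha+1)\le d^5$.

**Combining the maps.** Put
$$\chi_\Delta(x)=\big(1-2\operatorname{dist}(x,Y_\Delta)/r_\Delta\big)_+,\qquad\chi_0=\Big(1-2\sum_\Delta\chi_\Delta\Big)_+.$$
These functions have sum at least $1/2$. Divide them by their sum to obtain weights $\lambda_i$, where $i$ ranges over $0$ and the scales $\Delta$. Each $\lambda_\Delta$ is supported in the compact set $V_\Delta$. Also $\lambda_0=0$ on $Z$, because $\chi_\Delta\ge1/2$ on $Z_\Delta$.

The map $g=\sum_i\lambda_ig_i$ is thus well defined and Lipschitz on $\Omega$. It moves points by at most $6(\alpha+1)\le d^2/2$.

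At almost every interior point, $g_0$ and all the $\lambda_i$ are differentiable. A weight that vanishes there has zero gradient, so its term can be omitted. We get $Dg=A+E$, where
$$A=\sum_\Delta\lambda_\Delta Dg_\Delta,\qquad E=\lambda_0Dg_0+\sum_i(g_i(x)-x)\nabla\lambda_i^{\mathsf T}.$$
The trace norm of $A$ is at most $d/4$ by Lemma 3.5. The rank of $E$ is at most $K+J+1\le2K$.

By (5), the Lipschitz constants of the $\chi_i$ sum to at most $6Jd$. So $\sum_i|\langle\nabla\lambda_i,u\rangle|\le24Jd\,\|u\|$ for all $u$. Hence $E$ has operator norm at most $d^5+12Jd^3\le2d^5$ with respect to $\|\cdot\|$. By (1) and (3), its Euclidean operator norm is at most $8\kappa d^6$. Every singular value of $Dg$ is therefore at most $d^7$.

Let $s_1\ge s_2\ge\cdots$ denote singular values. The rank bound gives $s_{i+2K}(Dg)\le s_i(A)$. So the smallest $d-2K$ singular values of $Dg$ sum to at most $d/4$. By the inequality of arithmetic and geometric means,
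$$|\det Dg|\le d^{14K}\Big(\frac{d/4}{d-2K}\Big)^{d-2K}\le e^{0.35d}\,3^{-0.9d}\le e^{-d/2}.$$
∎
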